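\documentclass{siamart171218}

\usepackage{amsfonts}
\usepackage{colortbl}

\newsiamremark{remark}{Remark}

\DeclareMathOperator{\nulls}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}

\headers{Stable Preconditioners for a Nearly Singular Leading Block}{}

\title{Stable Block Diagonal Preconditioners for Saddle Point Systems with a Nearly Rank-Deficient Leading Block: How Few Eigenvalues Are Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study positive definite block diagonal preconditioners for symmetric saddle point systems with a zero trailing block, a fixed $m\times n$ constraint block of full row rank, and a variable positive semidefinite leading block. The known ideal preconditioners degenerate as the leading block approaches a matrix of lower rank, even when the system stays well conditioned. We determine when this can be avoided. Let $\nu=(m+1)/(n-m+1)$. If the preconditioner may become ill conditioned only when the system degenerates, then the least worst-case number of distinct eigenvalues lies between $(1-o(1))\log_2\nu$ and $(2+o(1))\log_2\nu$ as $\nu\to\infty$. If it must depend continuously on the leading block, that number lies between $(\nu+1)/2$ and $4\nu+3$. Ideal preconditioners of either kind therefore exist exactly when $\nu$ is bounded. For $n\ge 2m$ we give one by an explicit formula that uses no information about the rank of the leading block.
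\end{abstract}

\section{Introduction}
Let
\begin{equation}
\label{eqn:K}
\cK=\begin{bmatrix} A & B^T\\ B & 0\end{bmatrix}
\end{equation}
be the matrix of a saddle point system in which $B\in\RR^{m\times n}$ has full row rank and $1\le m\le n$. We hold $B$ fixed and let $A$ range over the set $\mathcal{A}$ of symmetric positive semidefinite matrices for which $\cK$ is nonsingular, that is, for which $\ker(A)\cap\ker(B)=\{0\}$ \cite[Theorem 3.2]{benzi05}. In this paper a \textit{preconditioner} is a symmetric positive definite matrix $\cP=\diag(P_1,P_2)$ with blocks of orders $n$ and $m$. The eigenvalues it \textit{leaves} are those of $\cP^{-1}\cK$. The number of distinct ones bounds the number of MINRES steps in exact arithmetic, and a construction is called ideal if this number is bounded independently of the dimensions.

For positive definite $A$, the Schur complement preconditioner $\diag(A,BA^{-1}B^T)$ leaves at most three eigenvalues \cite{murphy00}. At the other extreme, $\nulls(A)=m$, the augmentation preconditioner
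\begin{equation}
\label{eqn:PW}
\cP_W=\begin{bmatrix} A+B^TW^{-1}B & 0\\ 0& W\end{bmatrix}
\end{equation}
leaves two, for any positive definite weight $W$ \cite{estrin15,greif06}. Bradley \cite{bradley18} treated intermediate nullities by augmenting with exactly $\nulls(A)$ rows of $B$, and obtained the eigenvalues $-1,1,2$ when the other rows lie in the row space of $A$. Bradley and Greif \cite{bradley22} dropped that condition: an augmentation of rank $\nulls(A)$ that makes the leading block definite, paired with its Schur complement, leaves at most four eigenvalues.

All of these results depend on the exact nullity of $A$. A tiny positive eigenvalue receives no augmentation, so the preconditioner becomes arbitrarily ill conditioned just before the rank drops, although $\cK$ need not. The difficulty of finding the right augmentation is noted in both \cite[section 5]{bradley18} and \cite[section 4.1]{bradley22}. We ask whether some other choice of blocks can remove it. Two definitions make the question precise. We write $\|\cdot\|$ and $\kappa(\cdot)$ for the spectral norm and condition number.

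\begin{definition}[Preconditioning rule]
A \underline{rule} is any map that assigns a preconditioner $\cP(A)$ to each $A\in\mathcal{A}$. Its \underline{count} is the maximum over $A\in\mathcal{A}$ of the number of distinct eigenvalues that $\cP(A)$ leaves.
\end{definition}

\begin{definition}[Stability and continuity]
A rule is \underline{stable} if $\kappa(\cP(A))$ is bounded on every compact subset of $\mathcal{A}$, and \underline{continuous} if it is continuous as a map on $\mathcal{A}$. The least counts of a stable and of a continuous rule are denoted by $d_{\rm st}$ and $d_{\rm ct}$.
\end{definition}

Stability asks only that $\kappa(\cP)$ stay bounded as long as $\|\cK\|$ and $\|\cK^{-1}\|$ do, and the bound may depend on $B$ in any way. Continuity is stronger. It holds for any formula, valid on all of $\mathcal{A}$, that is built from sums, products, inverses and positive square roots. The constructions of \cite{bradley18,bradley22,murphy00} are not stable, since their leading block is $A$ whenever $A$ is nonsingular. For fixed $W$ the rule \cref{eqn:PW} is continuous, but its count is $m+1$.

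The answer is governed by the relative size of the null space of $B$. Throughout, we put
$$
p=n-m,\qquad \nu=\frac{m+1}{p+1},\qquad r=\max\{0,\lceil\log_2\nu\rceil\}.
$$

\begin{theorem}
\label{thm:main}
Let $B\in\RR^{m\times n}$ have full row rank.
\begin{enumerate}
\item[(a)] We have $d_{\rm st}\le 2r+3$ and $(d_{\rm st}-1)2^{d_{\rm st}-1}\ge\nu$. In particular, for $\nu\ge2$,
$$
\log_2\nu-\log_2\log_2\nu+1\ \le\ d_{\rm st}\ \le\ 2\lceil\log_2\nu\rceil+3 .
$$
\item[(b)] We have $(\nu+1)/2\le d_{\rm ct}\le 4\nu+3$.
\item[(c)] If $n\ge2m$, an explicit continuous rule leaves the eigenvalues $-1,1,2$ for every $A\in\mathcal{A}$.
\end{enumerate}
\end{theorem}

Thus, along a sequence of constraint blocks with $n\to\infty$, stable ideal rules exist if and only if $\limsup m/n<1$, and they can then be taken continuous. Otherwise stability costs a logarithmic number of eigenvalues, and continuity a linear number. We are not aware of earlier lower bounds of either kind.

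\Cref{sec:special} proves part (c). \Cref{sec:diff} shows that choosing a preconditioner amounts to writing an $m\times m$ matrix as a difference of two symmetric matrices. We use this in \cref{sec:general} to prove the upper bounds in (a) and (b), and in \cref{sec:lower} to prove the lower bounds. The three new preconditioners are compared in \cref{tab:summary}.

\begin{table}[tbh!]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\rowcolor[gray]{0.9} & $\cP_{\rm ex}$ & $\cP_{\rm ct}$ & $\cP_{\rm st}$\\
\hline
Assumed dimensions: & $n\ge 2m$ & $n>m$ & $n\ge m$\\
\hline
Assumption on $\nulls(A)$: & none & none & none\\
\hline
Distinct eigenvalues: & $3$ & $\le 2\lceil m/p\rceil+1$ & $\le 2r+3$\\
\hline
Resulting rule: & continuous & continuous & stable\\
\hline
Constructed in: & \Cref{thm:ex} & \Cref{thm:ct} & \Cref{thm:st}\\
\hline
\end{tabular}
\caption{The preconditioners of this paper. Each is built from a sufficiently small weight $W$ and satisfies $\frac18\cP_W\preceq\cP\preceq16\,\cP_W$.}
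\label{tab:summary}
\end{table}

\section{A preconditioner for a special case}
\label{sec:special}

\subsection{A canonical form}
\label{sec:canon}
This subsection applies to all $n\ge m$; blocks of order zero are simply absent. Fix a matrix $Z_0$ whose columns are a basis of $\ker(B)$, and let $B^\dagger=B^T(BB^T)^{-1}$. As in the null space method \cite[section 6]{benzi05}, define
\begin{equation}
\label{eqn:ZRE}
Z=Z_0(Z_0^TAZ_0)^{-1/2},\qquad R=(I-ZZ^TA)B^\dagger,\qquad E=R^TAR .
\end{equation}
These matrices are continuous functions of $A\in\mathcal{A}$. They satisfy $Z^TAZ=I$, $Z^TAR=0$, $BZ=0$ and $BR=I$. For a positive definite weight $W\in\RR^{m\times m}$, let
$$
T=W^{1/2}EW^{1/2},\qquad \cS_W=\diag\big([\,Z\ \ RW^{1/2}\,],\,W^{-1/2}\big).
$$
Then $T$ is positive semidefinite, $\cS_W$ is nonsingular, and
\begin{equation}
\label{eqn:canon}
\cS_W^T\cK\cS_W=\underbrace{\begin{bmatrix} I_p&0&0\\0&T&I\\0&I&0\end{bmatrix}}_{=:\ \cK_T},\qquad
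\cS_W^T\cP_W\cS_W=\begin{bmatrix} I_p&0&0\\0&I+T&0\\0&0&I\end{bmatrix}.
\end{equation}
We read off three facts. The matrix $\cK$ has $n$ positive and $m$ negative eigenvalues. The trailing $m\times m$ block of $\cK^{-1}$ is $-E$. Finally, $\cP_W$ leaves the eigenvalues $1$ and $-1/(1+t)$, where $t$ runs over the eigenvalues of $T$.

Our constructions require $\|T\|\le\varepsilon$ for various $\varepsilon>0$. This can be arranged with no knowledge of the rank of $A$. Indeed, $E=(B^\dagger)^T(A-AZZ^TA)B^\dagger\preceq\|A\|(BB^T)^{-1}$, so it suffices to take
\begin{equation}
\label{eqn:weight}
W=\frac{\varepsilon\,\sigma_{\min}(B)^2}{1+\|A\|}\,I ,
\end{equation}
which is continuous in $A$.

\subsection{A preconditioner for a large null space}
Suppose that $n\ge2m$, and split $Z=[\,Z_1\ \ Z_2\,]$ so that $Z_1$ has $m$ columns. Augmentation with $B$ never changes the action of $A$ on $\ker(B)$. We instead use $m$ directions in $\ker(B)$ to absorb the variation in the eigenvalues of $T$. For $\|T\|\le\frac12$, let
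$$
\Theta=\big(T(I-2T)(3I+2T)\big)^{1/2},\qquad Y=[\,Z_1\ \ RW^{1/2}\,],
$$
and define $\cP_{\rm ex}=\diag(P_1,W)$ by
\begin{equation}
\label{eqn:ex}
P_1^{-1}=Z_2Z_2^T+Y\begin{bmatrix}2I-T-2T^2&-\Theta\\-\Theta&I+2T\end{bmatrix}Y^T .
\end{equation}
The trailing block is the weight itself, so it may be a multiple of the identity.

\begin{theorem}
\label{thm:ex}
Let $n\ge2m$ and $A\in\mathcal{A}$, and let $W$ be a weight with $\|T\|\le\frac12$. Then $\frac16\cP_W\preceq\cP_{\rm ex}\preceq2\,\cP_W$, and the eigenvalues of $\cP_{\rm ex}^{-1}\cK$ are $-1$, $1$ and $2$, with multiplicities $m$, $n-m$ and $m$. With the weight \cref{eqn:weight} and $\varepsilon=\frac12$, the rule is continuous.
\end{theorem}
\begin{proof}
Apply the congruence $\cS_W$ and diagonalize $T$. The pair $(\cK,\cP_{\rm ex})$ splits into $n-2m$ scalar pairs $(1,1)$ and one pair
$$
K_t=\begin{bmatrix}1&0&0\\0&t&1\\0&1&0\end{bmatrix},\qquad
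P_t=\begin{bmatrix}a&c&0\\c&b&0\\0&0&1\end{bmatrix}
$$
for each of the $m$ eigenvalues $t\in[0,\frac12]$ of $T$. The identity
$$
(2-t-2t^2)(1+2t)-t(1-2t)(3+2t)=2
$$
shows that $a=\frac12+t$, $b=1-\frac t2-t^2$ and $ab-c^2=\frac12$. Hence
\begin{align*}
\det(\lambda P_t-K_t)&=(ab-c^2)\lambda^3-(b+ta)\lambda^2+(t-a)\lambda+1\\
&=\tfrac12(\lambda+1)(\lambda-1)(\lambda-2),
\end{align*}
which gives the eigenvalues and their multiplicities.

The leading $2\times2$ block of $P_t$ has determinant $\frac12$ and trace in $(0,2)$, so its eigenvalues lie in $[\frac14,2]$. Comparison with \cref{eqn:canon} gives the two bounds. Every matrix in \cref{eqn:ex} is a continuous function of $A$ and $W$.
\end{proof}

\section{Difference formulas for block diagonal preconditioners}
\label{sec:diff}
A \textit{compression} of a symmetric matrix $H$ is a matrix $V^THV$ with $V^TV=I$. We show that preconditioners correspond to identities
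\begin{equation}
\label{eqn:diff}
T=H_--V^TH_+V ,
\end{equation}
in which $H_+\in\RR^{n\times n}$ carries the positive eigenvalues of $\cP^{-1}\cK$ and $H_-\in\RR^{m\times m}$ carries the negative ones. This places our question close to Horn's problem on the spectrum of a sum \cite{fulton00}, whose connection with partitioned matrices is well known \cite{li03}. We will not need its solution.

\subsection{From a preconditioner to a difference}

\begin{proposition}
\label{thm:forward}
For each $A\in\mathcal{A}$ and each preconditioner $\cP$ there are a weight $W$, symmetric matrices $H_\pm$ and a matrix $V\in\RR^{n\times m}$ with $V^TV=I$ such that \cref{eqn:diff} holds and:
\begin{enumerate}
\item[(i)] the eigenvalues of $H_+$ (respectively $H_-$) are the numbers $\lambda^{-2}$, where $\lambda$ runs over the positive (respectively negative) eigenvalues of $\cP^{-1}\cK$;
\item[(ii)] $\kappa(W)\le\kappa(\cK)\,\kappa(\cP)^2$;
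\item[(iii)] $W$ and $H_-$ are continuous functions of $(A,\cP)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $M=\cP^{-1/2}\cK\cP^{-1/2}=Q\diag(\Lambda_+,-\Lambda_-)Q^T$, where $Q$ is orthogonal and $\Lambda_\pm$ are positive diagonal matrices of orders $n$ and $m$. Let $[\,Y_+\ \ Y_-\,]$ be the last $m$ rows of $\cP^{-1/2}Q$. The trailing blocks of $\cP^{-1}$, $\cP^{-1}\cK\cP^{-1}$ and $\cK^{-1}$ are
\begin{subequations}
\begin{align}
\label{eqn:mom0} Y_+Y_+^T+Y_-Y_-^T&=P_2^{-1},\\
\label{eqn:mom1} Y_+\Lambda_+Y_+^T-Y_-\Lambda_-Y_-^T&=0,\\
\label{eqn:mom2} Y_+\Lambda_+^{-1}Y_+^T-Y_-\Lambda_-^{-1}Y_-^T&=-E .
\end{align}
\end{subequations}
Let $G$ be the common value of the two terms in \cref{eqn:mom1}. By \cref{eqn:mom0},
$$
\|M^{-1}\|^{-1}P_2^{-1}\preceq 2G\preceq\|M\|\,P_2^{-1}.
$$
So $W=G^{-1}$ is positive definite and $\kappa(W)\le\kappa(M)\kappa(P_2)\le\kappa(\cK)\kappa(\cP)^2$.

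The matrices $V_\pm=\Lambda_\pm^{1/2}Y_\pm^TW^{1/2}$ have orthonormal columns, and $V_-$ is square. Multiplying \cref{eqn:mom2} by $W^{1/2}$ on both sides gives
$$
T=V_-^T\Lambda_-^{-2}V_--V_+^T\Lambda_+^{-2}V_+ .
$$
This is \cref{eqn:diff} with $H_-=V_-^T\Lambda_-^{-2}V_-$, $H_+=\Lambda_+^{-2}$ and $V=V_+$, and (i) follows.

Finally, $Y_-\Lambda_-^{\pm1}Y_-^T$ is the trailing block of $\cP^{-1/2}\phi(M^{\pm1})\cP^{-1/2}$, where $\phi(x)=\max\{-x,0\}$. Hence $W$ and $H_-=W^{1/2}Y_-\Lambda_-^{-1}Y_-^TW^{1/2}$ are continuous.
\end{proof}

A compression that removes few dimensions creates few new eigenvalues. We denote the eigenvalues of a symmetric matrix by $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$.

\begin{lemma}
\label{thm:compress}
Let $H'$ be an $m\times m$ compression of a symmetric $n\times n$ matrix $H_+$ with $d_+$ distinct eigenvalues. Then $\lambda_i(H')=\lambda_i(H_+)$ for all but at most $p(d_+-1)$ indices $i\le m$.
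\end{lemma}
\begin{proof}
Cauchy's interlacing theorem gives $\lambda_i(H_+)\ge\lambda_i(H')\ge\lambda_{i+p}(H_+)$. The outer terms differ only if $\lambda_j(H_+)>\lambda_{j+1}(H_+)$ for some $j$ with $i\le j<i+p$. There are $d_+-1$ such jumps $j$, and each affects at most $p$ indices $i$.
\end{proof}

\subsection{From a difference to a preconditioner}
Here and in \cref{sec:general}, $U$ and $V$ denote the first $p$ and the last $m$ columns of $I_n$.

\begin{proposition}
\label{thm:backward}
Let $A\in\mathcal{A}$, let $W$ be a weight, and let $H_\pm$ be symmetric matrices with spectra in $[1,2]$ that satisfy \cref{eqn:diff}. Then there is a preconditioner $\cP$, depending continuously on $(A,W,H_+,H_-)$, such that $\cP^{-1}\cK$ is similar to $\diag(H_+^{-1/2},-H_-^{-1/2})$ and
\begin{equation}
\label{eqn:equiv}
\tfrac18\cP_W\preceq\cP\preceq16\,\cP_W .
\end{equation}
\end{proposition}
\begin{proof}
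Let $L_\pm=H_\pm^{1/2}$ and
$$
F=[\,U\ \ \ L_+V+VL_-\,]=\begin{bmatrix}I&U^TL_+V\\0&V^TL_+V+L_-\end{bmatrix}.
$$
We define $\cP=\cS_W^{-T}\widehat{\cP}\,\cS_W^{-1}$, where
\begin{equation}
\label{eqn:Phat}
\widehat{\cP}=\begin{bmatrix}F^T(L_+^{-1}+VL_-^{-1}V^T)^{-1}F&0\\0&(V^TL_+V+L_-)^{-1}\end{bmatrix}.
\end{equation}
This is block diagonal, positive definite and continuous in the data. Now put
$$
\mathcal{X}=\begin{bmatrix}F^{-T}&L_+V\\-V^TF^{-T}&L_-\end{bmatrix},\qquad J=\diag(I_n,-I_m),\qquad L=\diag(L_+,L_-).
$$
Using $FU=U$, $FV=L_+V+VL_-$ and \cref{eqn:diff}, block multiplication gives
$$
\mathcal{X}^TJ\mathcal{X}=\begin{bmatrix}UU^T&V\\V^T&-T\end{bmatrix}=\cK_T^{-1},\qquad
\mathcal{X}^TL^{-1}\mathcal{X}=\widehat{\cP}^{-1}.
$$
Thus $\mathcal{X}$ is nonsingular and $\widehat{\cP}^{-1}\cK_T=\mathcal{X}^TL^{-1}J\mathcal{X}^{-T}$, which proves the similarity.

The spectra of $L_\pm$ lie in $[1,\sqrt2]$. The diagonal blocks of $F$ therefore have spectra in $[1,2\sqrt2]$, and $\|U^TL_+V\|\le(\sqrt2-1)/2<\frac14$. So the singular values of $F$ lie in $[\frac34,3.1]$. The spectrum of $L_+^{-1}+VL_-^{-1}V^T$ lies in $[1/\sqrt2,2]$. It follows that $\frac14I\preceq\widehat{\cP}\preceq16I$. Since $0\preceq T\preceq I$ by \cref{eqn:diff}, we also have $I\preceq\cS_W^T\cP_W\cS_W\preceq2I$, and \cref{eqn:equiv} follows.
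\end{proof}

\section{Preconditioners for the general case}
\label{sec:general}
It remains to solve \cref{eqn:diff} with matrices $H_\pm$ that have few distinct eigenvalues. We write $[X,Y]=XY-YX$.

\subsection{A continuous preconditioner}
We recall the converse of Cauchy's theorem \cite{fan57}: if $a_0<b_1<a_1<\dots<b_k<a_k$, then some symmetric matrix with eigenvalues $a_0,\dots,a_k$ has $\diag(b_1,\dots,b_k)$ as its trailing principal submatrix.

\begin{theorem}
\label{thm:ct}
If $n>m$, there is a continuous rule $\cP_{\rm ct}$ with count at most $2\lceil m/p\rceil+1$. The eigenvalues it leaves do not depend on $A$.
\end{theorem}
\begin{proof}
Let $k=\lceil m/p\rceil$, and write $m=k_1+\dots+k_p$ with $0\le k_j\le k$. Fix numbers $1<a_0<b_1<\dots<b_k<a_k<2$. For each $j$, take a symmetric matrix with eigenvalues $a_0,\dots,a_{k_j}$ and trailing submatrix $\diag(b_1,\dots,b_{k_j})$. Let $\widehat H$ be their direct sum, permuted so that the first coordinates of the $p$ summands come first, and let $H_-=V^T\widehat HV$. The spectra of $\widehat H$ and $H_-$ are disjoint, and together they contain at most $2k+1$ numbers.

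Consider the map from skew-symmetric $n\times n$ matrices to symmetric $m\times m$ matrices given by
$$
\Phi(\Omega)=H_--V^Te^{\Omega}\widehat He^{-\Omega}V .
$$
We have $\Phi(0)=0$, and we claim that the derivative $\Omega\mapsto-V^T[\Omega,\widehat H]V$ is onto. Otherwise some symmetric $Y\ne0$ satisfies $\tr(\Omega[\widehat H,VYV^T])=0$ for all skew-symmetric $\Omega$, so that $VYV^T$ commutes with $\widehat H$. Its range is then a nonzero invariant subspace of $\widehat H$ inside $\range(V)$, and it contains an eigenvector $Vy$. But $\widehat HVy=aVy$ implies $H_-y=ay$, and the two spectra are disjoint. This proves the claim.

By the implicit function theorem there are $\varepsilon=\varepsilon(n,m)>0$ and a continuous map $T\mapsto\Omega(T)$ with $\Phi(\Omega(T))=T$ for $\|T\|\le\varepsilon$. Take the weight \cref{eqn:weight} and apply \cref{thm:backward} to $H_-$ and $H_+=e^{\Omega(T)}\widehat He^{-\Omega(T)}$.
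\end{proof}

For $p\ge1$ we have $2\lceil m/p\rceil+1\le 4\nu+3$. For $p=0$, the rule $\cP_W$ with a fixed weight has count at most $m+1=\nu$. This proves the upper bound in \cref{thm:main}(b).

\subsection{A stable preconditioner with a logarithmic count}
We need two lemmas. The first, a special case of \cite{fan57}, lets us give $T$ a few large scalar diagonal blocks.

\begin{lemma}
\label{thm:median}
A symmetric matrix of order $q\ge1$ has a compression of order $\lceil q/2\rceil$ that is a multiple of the identity.
\end{lemma}
\begin{proof}
Let $t_1\ge\dots\ge t_q$ be the eigenvalues, with orthonormal eigenvectors $v_i$, and let $\delta=t_{\lceil q/2\rceil}$. For $i\le\lceil q/2\rceil$ we have $t_i\ge\delta\ge t_{q+1-i}$, so the span of $v_i$ and $v_{q+1-i}$ contains a unit vector with Rayleigh quotient $\delta$. These spans are invariant and mutually orthogonal, so the compression to the chosen vectors is $\delta I$.
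\end{proof}

The second lemma is the main step. When we subtract $T$ from a matrix with widely separated multiple eigenvalues, only the diagonal blocks of $T$ matter to first order. We show that after a rotation this approximation is exact, as soon as the separation exceeds $\|T\|$. The statement is a matrix counterpart of the classical stabilization of tensor product multiplicities to branching multiplicities (see \cite{fulton00,heckman82} for the dictionary). We prove it directly.

\begin{lemma}
\label{thm:flow}
Let $T\in\RR^{m\times m}$ be positive semidefinite, let $\RR^m=\cU_0\oplus\dots\oplus\,\cU_r$ be an orthogonal decomposition, and let $T_j$ be the compression of $T$ to $\cU_j$. For every $h>\|T\|$ there is a symmetric matrix $N$, with eigenvalue $j$ of multiplicity $\dim\cU_j$ for $0\le j\le r$, such that $hN-T$ is similar to $\bigoplus_{j}(hjI-T_j)$.
\end{lemma}
\begin{proof}
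Let $N_*$ act as $jI$ on $\cU_j$, and let $\mathcal{N}$ be the compact manifold of matrices orthogonally similar to $N_*$. For $\tau>\|T\|$, $N\in\mathcal{N}$ and $s\in[0,1]$, put
$$
C_s=\tau N-sT=(1-s)C_0+sC_1 .
$$
The intervals $[\tau j-\|T\|,\tau j]$ are disjoint, and the $j$th contains exactly $\dim\cU_j$ eigenvalues of $C_s$. Let $\Pi_j(s)$ be the corresponding spectral projector, which is smooth in $(\tau,N,s)$. Put $N_s=\sum_jj\,\Pi_j(s)$, so that $N_0=N$. We call the eigenvalues of $C_1-\tau jI$ on $\range(\Pi_j(1))$ the \textit{$j$th offsets}. Our plan is to vary $\tau$ and $N$ together so that the offsets do not move.

Differentiating $\Pi_j^2=\Pi_j$ with respect to any parameter shows that
\begin{equation}
\label{eqn:offdiag}
\Pi_i\,\Pi_j'\,\Pi_i=0\qquad\text{for all } i,j.
\end{equation}
Thus $\partial_sN_s$ has zero diagonal blocks with respect to the projectors $\Pi_i(s)$. In an eigenbasis of $C_s$, the map $\Omega\mapsto[\Omega,C_s]$ multiplies each entry by a difference of eigenvalues, and this difference is nonzero outside the diagonal blocks. So there is a unique skew-symmetric $\Omega_s$ with zero diagonal blocks such that $\partial_sN_s=[\Omega_s,C_s]$, and it is smooth in $(\tau,N,s)$. Integration over $s$ gives
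\begin{equation}
\label{eqn:key}
N_1-N_0=[\Gamma_0,C_0]+[\Gamma_1,C_1],
\end{equation}
where $\Gamma_0=\int_0^1(1-s)\Omega_s\,ds$ and $\Gamma_1=\int_0^1s\,\Omega_s\,ds$.

Now let $N$ evolve by the differential equation
\begin{equation}
\label{eqn:ode}
\frac{dN}{d\tau}=[\Gamma_0(\tau,N),N].
\end{equation}
The right side is smooth and tangent to the compact manifold $\mathcal{N}$, so every solution exists for all $\tau>\|T\|$. Along a solution, \cref{eqn:key} yields
$$
\frac{dC_1}{d\tau}=N_0+[\Gamma_0,C_0]=N_1-[\Gamma_1,C_1].
$$
Abbreviate $\Pi_j(1)$ to $\Pi_j$. For any polynomial $g$,
$$
\frac{d}{d\tau}\tr\big(\Pi_j\,g(C_1-\tau jI)\big)=\tr\Big(\Pi_j\,g'(C_1-\tau jI)\big(N_1-jI-[\Gamma_1,C_1]\big)\Big)=0 .
$$
In the first equality, the derivative of $\Pi_j$ contributes nothing because of \cref{eqn:offdiag}. The second holds because $\Pi_j(N_1-jI)=0$ and $\Pi_j\,g'(C_1-\tau jI)$ commutes with $C_1$. Hence all power sums of the $j$th offsets are constant along \cref{eqn:ode}, and so are the offsets themselves.

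Start from $N=N_*$ at $\tau=\tau_0>h$, and follow \cref{eqn:ode} down to $\tau=h$. This gives a matrix $N^{(\tau_0)}\in\mathcal{N}$ such that $hN^{(\tau_0)}-T$ has the same offsets as $\tau_0N_*-T$. By first-order perturbation theory for $N_*-\tau_0^{-1}T$ \cite[Chapter II]{kato}, the $j$th offsets converge to the eigenvalues of $-T_j$ as $\tau_0\to\infty$. Any limit point of $N^{(\tau_0)}$ in $\mathcal{N}$ therefore has the required property.
\end{proof}

We can now prove the upper bound in \cref{thm:main}(a).

\begin{theorem}
\label{thm:st}
Let $A\in\mathcal{A}$, and let $W$ be a weight with $\|T\|\le1/(2r+2)$. There is a preconditioner $\cP_{\rm st}$ that satisfies \cref{eqn:equiv} and leaves at most $2r+3$ distinct eigenvalues, all of modulus between $1/\sqrt2$ and $1$. With the weight \cref{eqn:weight} and $\varepsilon=1/(2r+2)$, the rule is stable.
\end{theorem}
\begin{proof}
Apply \cref{thm:median} to $T$, then to the compression of $T$ to the orthogonal complement of the subspace found, and so on, $r$ times in all. (If nothing is left, take the zero subspace.) We obtain an orthogonal decomposition in which $T_1,\dots,T_r$ are multiples of the identity. The remaining space $\cU_0$ has dimension $\lfloor m/2^r\rfloor$, which is at most $p$ because $m<2^r(p+1)$.

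Let $h=1/(r+1)$, take $N$ from \cref{thm:flow}, and put $H_-=(1+h)I+hN$. This matrix has at most $r+1$ distinct eigenvalues, all in $[1,2]$. The spectrum of $H_--T$ consists of at most $r$ distinct values in $[1,2]$, coming from $T_1,\dots,T_r$, and of $\dim\cU_0$ eigenvalues in $[1,1+h]$.

We remove the latter with a Halmos dilation \cite{halmos50}. Let $u$ run over an orthonormal eigenbasis of $H_--T$. If $u$ belongs to the last group, with eigenvalue $1+hc$ where $0\le c\le1$, assign to it a column $e$ of $U$ that has not been used before. There are enough columns, since $\dim\cU_0\le p$. In the basis $(e,Vu)$, let $H_+$ act by
$$
I+h\begin{bmatrix}1-c&\sqrt{c-c^2}\\ \sqrt{c-c^2}&c\end{bmatrix},
$$
whose eigenvalues are $1$ and $1+h$. For every other $u$, let $Vu$ be an eigenvector of $H_+$ with the eigenvalue of $u$. Let $H_+$ fix the unused columns of $U$. Then $V^TH_+V=H_--T$, and $H_+$ has at most $r+2$ distinct eigenvalues, all in $[1,2]$.

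\Cref{thm:backward} now provides $\cP_{\rm st}$. By \cref{eqn:equiv} we have $\kappa(\cP_{\rm st})\le128\,\kappa(\cP_W)$. With the weight \cref{eqn:weight}, the right side is continuous in $A$, so the rule is stable.
\end{proof}

\section{Lower bounds}
\label{sec:lower}
Both lower bounds use the leading blocks
\begin{equation}
\label{eqn:test}
A_E=I-B^\dagger B+B^TEB,\qquad E\in\mathcal{E}:=\{E=E^T:\ 0\preceq E\preceq I\},
\end{equation}
which form a compact subset of $\mathcal{A}$. For $A=A_E$ we have $Z^TAB^\dagger=0$. Hence $R=B^\dagger$, and the matrix $E$ of \cref{eqn:ZRE} is the given one.

If a preconditioner leaves at most $d$ distinct eigenvalues, then the matrices $H_\pm$ of \cref{thm:forward} have $d_\pm$ distinct eigenvalues, where
\begin{equation}
\label{eqn:dpm}
d_+\ge1,\qquad d_-\ge1,\qquad d_++d_-\le d .
\end{equation}
In particular, every count is at least two.

\subsection{Stable rules}
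We recall three standard inequalities \cite[Chapter III]{bhatia97}. The first two are due to Weyl and Lidskii, and the third follows from the minimax principle.

\begin{lemma}
\label{thm:standard}
Let $X$ and $Y$ be symmetric $m\times m$ matrices.
\begin{enumerate}
\item[(i)] If $i+j-1\le m$, then $\lambda_{i+j-1}(X+Y)\le\lambda_i(X)+\lambda_j(Y)$.
\item[(ii)] For any index set $\mathcal{I}$, the sum $\sum_{i\in\mathcal{I}}\big(\lambda_i(X+Y)-\lambda_i(X)\big)$ is at least the sum of the $|\mathcal{I}|$ smallest eigenvalues of $Y$.
\item[(iii)] If $X\succ0$ and $Y\succeq0$, then $\lambda_m(X)\lambda_i(Y)\le\lambda_i(X^{1/2}YX^{1/2})\le\lambda_1(X)\lambda_i(Y)$.
\end{enumerate}
\end{lemma}

The hard leading blocks have $d-1$ plausible numerical ranks at once. Fix $d\ge2$, let
$$
q_j=2^j\big(p(d-2)+1\big),\qquad j\ge0,
$$
and suppose that $m\ge q_{d-1}$. For $0<\theta<1$, let $E_\theta=\diag(e_1,\dots,e_m)$, where $e_1=1$ and
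$$
e_{i+1}=\begin{cases}\theta e_i&\text{if } i\in\{q_0,\dots,q_{d-2}\},\\ e_i&\text{otherwise.}\end{cases}
$$

\begin{theorem}
\label{thm:lower_st}
Let $d\ge2$, $m\ge 2^{d-1}(p(d-2)+1)$ and $A=A_{E_\theta}$. Every preconditioner $\cP$ that leaves at most $d$ distinct eigenvalues satisfies
$$
\kappa(\cK)\,\kappa(\cP)^2\ge\frac1{m\theta}.
$$
\end{theorem}
\begin{proof}
Suppose not, and apply \cref{thm:forward}. Then $m\theta\,\kappa(W)<1$. Put $t_i=\lambda_i(T)>0$. \Cref{thm:standard}(iii) gives
\begin{equation}
\label{eqn:gaps}
m\,t_{q_j+1}<t_{q_j},\qquad 0\le j\le d-2 .
\end{equation}
Let $\alpha_i$, $\beta_i$ and $\gamma_i$ be the eigenvalues of $H_+$, $H_-$ and $H_--T$, in decreasing order. Set aside the indices $i\le m$ with $\gamma_i\ne\alpha_i$. By \cref{thm:compress} and \cref{eqn:dpm}, their number $s_0$ satisfies $s_0\le p(d-2)<q_0$.

Group the other indices by the value of the pair $(\alpha_i,\beta_i)$. As $i$ increases, this pair changes at most $(d_+-1)+(d_--1)$ times. So there are $\ell\le d-1$ nonempty groups. Number them so that their sizes satisfy $\mu_1\le\dots\le\mu_\ell$, and let $s_j=s_0+\mu_1+\dots+\mu_j$. Then $s_\ell=m$.

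On the $j$th group both $\beta_i$ and $\gamma_i$ are constant; call their difference $\delta_j$. If $i$ is the first index of the group, then its last index is at least $i+\mu_j-1$, so $\beta_{i+\mu_j-1}=\beta_i$. Weyl's inequality gives
$$
\delta_j=\beta_{i+\mu_j-1}-\gamma_i\le t_{\mu_j}.
$$
The groups $j,\dots,\ell$ contain $m-s_{j-1}$ indices in total. Lidskii's inequality for this index set gives
\begin{equation}
\label{eqn:sandwich}
t_{s_{j-1}+1}\le\sum_{i>s_{j-1}}t_i\le\sum_{k\ge j}\mu_k\delta_k\le\sum_{k\ge j}\mu_kt_{\mu_k}\le m\,t_{\mu_j}.
\end{equation}

We claim that $s_j<q_j$ for $0\le j\le\ell$. This holds for $j=0$. If $s_{j-1}<q_{j-1}$, then \cref{eqn:sandwich} gives $t_{q_{j-1}}\le m\,t_{\mu_j}$. By \cref{eqn:gaps}, this forces $\mu_j\le q_{j-1}$, and so $s_j<2q_{j-1}=q_j$. The claim follows, and it yields the contradiction $m=s_\ell<q_\ell\le q_{d-1}\le m$.
\end{proof}

For a stable rule, $\kappa(\cK)\kappa(\cP)^2$ is bounded on the compact family \cref{eqn:test}. Letting $\theta\to0$ in \cref{thm:lower_st}, we see that its count $d$ must satisfy
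$$
m+1\le2^{d-1}\big(p(d-2)+1\big)\le2^{d-1}(d-1)(p+1).
$$
Thus $d-1\ge\log_2\nu-\log_2(d-1)$. For $\nu\ge2$, either $d-1\ge\log_2\nu$, or $\log_2(d-1)<\log_2\log_2\nu$. In both cases we obtain the lower bound displayed in \cref{thm:main}(a), and the proof of that part is complete.

\begin{remark}
If $BB^T=I$, the matrices of \cref{thm:lower_st} have $\kappa(\cK)<3$ and $\kappa(A)=\theta^{1-d}$. The conclusion then implies $\kappa(\cP)\ge(3m)^{-1/2}\kappa(A)^{1/(2d-2)}$. So the preconditioner inherits a fixed power of the ill conditioning of $A$, none of which is present in $\cK$.
\end{remark}

\begin{remark}
The hypothesis of \cref{thm:ex} is almost necessary: a stable rule with count at most three requires $n\ge2m-2$. To see this, take $E=\diag(\theta,\theta^2,\dots,\theta^m)$. For small $\theta$, stability and \cref{thm:standard}(iii) show that the matrix $T$ of \cref{thm:forward} has $m$ distinct eigenvalues. By \cref{eqn:dpm}, one of $H_\pm$ is a multiple of the identity and the other has at most two distinct eigenvalues. \Cref{thm:compress} then gives $m\le p+2$.
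\end{remark}

\subsection{Continuous rules}
The obstruction to continuity is topological. We recall two classical results.

\begin{proposition}
\label{thm:topology}
\begin{enumerate}
\item[(i)] (Lefschetz; see \cite[section 2.C]{hatcher02}.) On a compact triangulable space with nonzero Euler characteristic, every continuous self-map homotopic to the identity has a fixed point.
\item[(ii)] (Hopf and Samelson \cite{hopf41}.) The quotient of a compact connected Lie group by a closed subgroup that contains a maximal torus has positive Euler characteristic.
\end{enumerate}
\end{proposition}

We combine them, much as in Weil's proof of the conjugacy of maximal tori, to find a leading block for which the terms of \cref{eqn:diff} commute. At such a point the rule can gain nothing by rotating eigenvectors.

\begin{theorem}
\label{thm:lower_ct}
The count $d$ of every continuous rule satisfies
$$
\lceil m/2\rceil\le(p+1)(d-2)+1 .
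$$
\end{theorem}
\begin{proof}
Apply \cref{thm:forward} to $A_E$ and $\cP(A_E)$. This gives continuous functions $W(E)$ and $H_-(E)$ on $\mathcal{E}$. Choose $w>0$ with $W(E)\succeq wI$ on $\mathcal{E}$.

Let $T_0$ be a diagonal $m\times m$ matrix with $\lceil m/2\rceil$ distinct eigenvalues in $(0,w]$ that are linearly independent over $\mathbb{Q}$. Let each be double, except for one simple eigenvalue if $m$ is odd. The stabilizer of $T_0$ in $SO(m)$ contains a maximal torus $SO(2)^{\lfloor m/2\rfloor}$. So the orbit $\mathcal{O}=\{QT_0Q^T:Q\in SO(m)\}$ has positive Euler characteristic. Since $\mathcal{E}$ is compact and convex, the same is true of $\mathcal{E}\times\mathcal{O}$.

For $(E,X)\in\mathcal{E}\times\mathcal{O}$, let $\Omega=[H_-(E),X]$, which is skew-symmetric. Fix $\eta>0$ such that $\eta\|\Omega\|\le\frac12$ on $\mathcal{E}\times\mathcal{O}$, and define
$$
\Psi(E,X)=\Big(W(E)^{-1/2}XW(E)^{-1/2},\ \ e^{\eta\Omega}Xe^{-\eta\Omega}\Big).
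$$
Because $0\preceq X\preceq wI$, this maps $\mathcal{E}\times\mathcal{O}$ to itself. It is homotopic to the identity: use a straight line in the first component, and shrink $\eta$ to zero in the second. So it has a fixed point $(E,X)$.

The first component says that $X=W(E)^{1/2}EW(E)^{1/2}$, which is the matrix $T$ in \cref{eqn:diff}. The second says that $e^{\eta\Omega}$ commutes with $T$. The series for the logarithm then shows that $\Omega$ commutes with $T$, and hence
$$
\tr(\Omega^T\Omega)=-\tr\big(\Omega[H_-,T]\big)=-\tr\big(H_-[T,\Omega]\big)=0 .
$$
Thus $H_-$ commutes with $T$, and every eigenvalue of $T$ is an eigenvalue of $H_-$ minus an eigenvalue of $H_--T$.

By \cref{thm:compress} and \cref{eqn:dpm}, these two matrices together have at most
$$
d_-+d_++p(d_+-1)\le d+p(d-2)
$$
distinct eigenvalues. The differences of that many real numbers span a rational vector space of dimension at most $d+p(d-2)-1=(p+1)(d-2)+1$. This space contains the $\lceil m/2\rceil$ independent eigenvalues of $T$, which proves the theorem.
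\end{proof}

It follows that $m+1\le2(p+1)(d-2)+3\le(p+1)(2d-1)$, or $d\ge(\nu+1)/2$. This completes the proof of \cref{thm:main}.

\begin{remark}
If the rule is defined for all complex Hermitian leading blocks, the same proof works with $U(m)$ in place of $SO(m)$ and with $m$ simple eigenvalues in $T_0$. It gives $m\le(p+1)(d-2)+1$. For $n=m$ this reads $d\ge m+1$, so in that setting no continuous rule has a smaller count than the augmentation preconditioner $\cP_W$.
\end{remark}

\section{Discussion and conclusions}
\label{sec:conclusions}
The sensitivity of ideal block diagonal preconditioners to the rank of $A$ can be removed exactly when $\nu$ stays bounded. In that case the null space of $B$ has room to absorb the small eigenvalues of $A$, and no rank decision is needed. When $\nu$ is large, a stable rule needs about $\log_2\nu$ eigenvalues, to within a factor of two, and a continuous rule needs a number proportional to $\nu$. Both regimes occur in PDE-constrained optimization, where $p$ is the number of control unknowns. Distributed control typically has $p$ comparable to $m$, while for boundary control $\nu$ grows like the inverse of the mesh width. Our lower bounds are worst-case statements over all leading blocks, however, and a particular application may allow fewer eigenvalues.

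Like other ideal preconditioners, ours are meant as targets for approximation. They require a basis of $\ker(B)$ and the matrix $E$, and the proofs of \cref{thm:ct,thm:st} do not provide efficient algorithms. The formula \cref{eqn:ex} is the most natural candidate for practical work. We have not determined the leading constants in \cref{thm:main}. We have also not treated continuity with respect to $B$, and our lower bounds do not apply to indefinite or block triangular preconditioners.

\end{document}
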